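# THE MIXING RATIO CONTROLS FEATURE LEARNING IN PERSONALIZED FEDERATED TRAINING OF TWO-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing local and global updates is a simple way to personalize federated models, and for neural networks it has been analyzed through the Neural Tangent Kernel (NTK). We show that the mixing ratio $\lambda$ can decide whether training stays in the kernel regime at all. We study continuous-time update mixing on two-layer ReLU networks of width $m$, in the NTK parametrization with a zero-initialized output layer. Inputs are uniform on a sphere in $\mathbb R^d$. The clients' targets are centered, randomly rotated ReLU networks on a common unknown subspace of fixed dimension.

With a fixed number of samples per client and $\lambda m\to\infty$, training fits the data but does no better than the zero predictor on test points. When $\lambda$ lies in a window just below $1/m$, the same algorithm learns the subspace. It then reaches any fixed test error with **a number of samples per client that does not depend on $d$**. On this problem, kernel methods and purely local learners need $\Omega(d)$ samples per client, and no single global model succeeds. Polynomial width and polynomially many clients suffice if there are at least $d$ (and polynomially many) isotropic outputs, or if the first layer uses a ratio $d$ times smaller. For one output and one ratio, our bound on both is $d^{O(\sqrt d)}$.

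## 1 INTRODUCTION

Personalized federated learning (PFL) seeks a good model for each client when no client has enough data to learn alone. Heterogeneous features make this difficult. The same concept looks different at each site, so the clients may have little in common as functions even when they have much to learn from one another.

Jiang et al. (2024) address this problem with LG-Mix. Every client keeps a full model and moves it by a convex combination of its own update and the average update. Models are never averaged, and no layer is declared shared. The authors analyze training loss and generalization in the NTK regime and set the ratio from traces of feature matrices. Their experiments also show effects that a frozen kernel does not describe: features grow, and some layers personalize while others remain close to the global model.

This leaves two questions. Can update mixing teach a client something that neither local training nor a global model can provide? If it can, which ratio achieves this?

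We answer both in a nonlinear model of feature heterogeneity. The relevant parameter is $\lambda m$, the ratio times the width.

- **Small ratios learn features (Theorem 1).** Take a constant ratio in a window below $1/m$, train both layers together, and stop when the training error is small. With sufficient width and sufficiently many clients, the test error is small with a local sample size independent of the dimension. The first layers stay synchronized and align with the hidden subspace.
- **Larger ratios memorize (Theorem 2).** If $\lambda m\to\infty$, the same procedure with the same local sample size has asymptotically trivial test error. This includes the constant ratio $1/2$, which is the value of the trace rule at a common initialization.
- **The usual alternatives fail (Proposition 1).** Predictors that are linear in the labels need $\Omega(d)$ samples per client, however many clients take part. So do arbitrary local learners.

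The main difficulty is that local updates are reused. Each neuron is pulled toward its own past, because the personal heads were fitted to its earlier positions. We show that it still turns toward the hidden subspace at an exponential rate, and we follow the dynamics through the phase in which the data are fitted.

## 2 RELATED WORKS

**Personalization in Federated Learning.** Model mixtures (Deng et al., 2020) and proximal objectives (Chen et al., 2023; Yu et al., 2025) have statistical guarantees that improve as the clients become more similar. Labbi et al. (2026) combine personalization with linear speedup for similar agents in linear stochastic approximation. In our model the targets are far apart and their mean is zero.

Collins et al. (2021; 2022) prove that FedRep and FedAvg recover a shared linear representation. The closest nonlinear result we know is Collins et al. (2024). They recover shared features of a two-layer ReLU network from Boolean inputs by a step on the task heads followed by a step on an explicitly shared first layer. Theorem 1 treats simultaneous training until the data are fitted, needs no explicitly shared layer, and bounds the test error of the trained networks themselves.

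**Kernel and Feature-Learning Regimes.** Output scale and parametrization separate the NTK regime (Jacot et al., 2018) from the mean-field regime (Mei et al., 2018); see Chizat et al. (2019) and Yang & Hu (2021). Here the parametrization is fixed and the mixing ratio causes the transition. Our proof builds on balancedness (Du et al., 2018), early alignment of neurons (Maennel et al., 2018), and symmetry reduction of mean-field dynamics (Hajjar & Chizat, 2023). Comparing a finite network with such a reduced limit over logarithmic time follows the strategy of Mahankali et al. (2023). The observation that reused samples expose nonlinear functions of the labels appears in Dandi et al. (2024).

## 3 UPDATE MIXING UNDER HETEROGENEOUS FEATURES

We first define the algorithm and the data, and then rewrite the dynamics in variables that reveal the role of the ratio.

### 3.1 Local and Global Updates

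There are $N$ clients. Client $c$ has samples $(x_{ci},y_{ci})_{i\le n}$ and a network
$$f_c(x)=\frac1{\sqrt m}\sum_{j=1}^m a_{c,j}\,\sigma(w_{c,j}\cdot x),\qquad \sigma(z)=\max(z,0),\quad a_{c,j}\in\mathbb R^q .$$
All clients start from the same point. The $w_j(0)$ are independent and uniform on the unit sphere, and $a_j(0)=0$.

Write $\langle\cdot\rangle$ for the average over $i\le n$. Put $e_{ci}=y_{ci}-f_c(x_{ci})$ and $L_c=\frac12\langle|e_{ci}|^2\rangle$. We study
$$\dot a_c=-\lambda\nabla_aL_c-(1-\lambda)\operatorname{avg}_{c'}\nabla_aL_{c'},\qquad
\dot w_c=-\lambda_1\nabla_wL_c-(1-\lambda_1)\operatorname{avg}_{c'}\nabla_wL_{c'},\tag{1}$$
where each gradient is taken at its own client's model. The ratios are constant, with $0<\lambda\le1$ and $0\le\lambda_1\le\lambda$. The case $\lambda_1=\lambda$ is the continuous-time form of LG-Mix with a constant ratio.

A solution is an absolutely continuous path, where the derivative of $\sigma$ at zero may take any value in $[0,1]$. Our results hold for every solution. Define
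$$\mathrm{Train}=\operatorname{avg}_c\langle|e_{ci}|^2\rangle,\qquad \mathrm{Test}=\operatorname{avg}_c\|f_c-g_c\|_{L^2}^2,$$
where $g_c$ is the client's target. Given $\varepsilon\in(0,1)$, **training stops the first time $\mathrm{Train}\le\varepsilon/8$.**

### 3.2 The Heterogeneity Model

Let $U\subset\mathbb R^d$ be an unknown subspace of dimension $k\ge2$, with orthogonal projection $P$.

**Assumption 1.** *Inputs are independent and uniform on the sphere of radius $\sqrt d$, and $y_{ci}=g_c(x_{ci})$. The targets are independent of the inputs. They are independent copies of a random network*
$$g(x)=\sum_l A_l\,\sigma(\theta_l\cdot x),\qquad \theta_l\in U,\quad|\theta_l|=1,\quad\sum_l|A_l|\le B,$$
*such that:*

1. *the law of $g$ is invariant under orthogonal transformations of $U$;*
2. *$\mathbb E_xg(x)=0$ almost surely, and $\mathbb E\|g\|_{L^2}^2=1$;*
3. *$\mathbb E_g[g(x)g(x')^\top]$ is a multiple of $I_q$ for all $x,x'$.*

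Condition 3 is vacuous for $q=1$. The basic example fixes one centered concept $g_*$, such as a multiple of $|z_1|-|z_2|$, and sets $g_c(x)=g_*(R_cPx)$ with $R_c$ uniform in $O(U)$. All clients then have the same label distribution and differ in the law of $x$ given $y$. This is one of the two forms of heterogeneity considered by Jiang et al. (2024). For $q>1$, condition 3 holds if each client also applies a uniformly random orthogonal map to its outputs.

Invariance and homogeneity imply
$$\mathbb E_g\,g(x)=0,\qquad \mathbb E_g|g(x)|^2=|Px|^2/k.\tag{2}$$

### 3.3 The Ratio as an Output Scale

Set $\gamma=\sqrt{\lambda m}$ and $\lambda_*=\lambda/(1-\lambda)$. Write $a=\sqrt\lambda\,h$, and measure time in units of $\sqrt{m/\lambda}$. Split each layer into its accumulated global and local updates:
$$h_{c,j}=b_j+\alpha_{c,j},\qquad w_{c,j}=w_j+\delta_{c,j}.$$
Then $f_c(x)=\gamma\operatorname{avg}_jh_{c,j}\sigma(w_{c,j}\cdot x)$, and (1) becomes
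$$\alpha'=V,\qquad b'=\lambda_*^{-1}\operatorname{avg}_cV,\qquad w'=(1-\lambda_1)\operatorname{avg}_cG,\qquad\delta'=\lambda_1G,\tag{3}$$
with $\alpha,b,\delta$ initially zero. Here
$$V_{c,j}=\langle e_{ci}\,\sigma(w_{c,j}\cdot x_{ci})\rangle,\qquad G_{c,j}=\langle(e_{ci}\cdot h_{c,j})\,\xi_{cji}\,x_{ci}\rangle,\qquad\xi_{cji}\in\partial\sigma(w_{c,j}\cdot x_{ci}).$$

For small ratios, the personal heads $\alpha$ and the shared first layer $w$ move at the same speed, as in a mean-field network with output scale $\gamma$. The shared head $b$ is much faster, and the personal first layers $\delta$ are much slower.

## 4 CONVERGENCE AND GENERALIZATION ANALYSIS

Times in this section refer to the original flow (1).

**Theorem 1.** *Fix $k\ge2$, $B$ and $\varepsilon\in(0,1)$. There is $n_0=n_0(k,B,\varepsilon)$ such that, for each $n\ge n_0$, the following holds with a constant $C=C(k,B,\varepsilon,n)$. Let*
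$$\chi=\sqrt{1+\frac{d\,\lambda_1}{q\,\lambda}}.$$
*Suppose that Assumption 1 holds, $d\ge C$, $m\ge q$, $N\ge m^C$, and*
$$m^{-1-1/(C\chi)}\le\lambda\le d^{-C}m^{-1}.\tag{4}$$
*With probability at least $1-\varepsilon$, every solution of (1) stops by time $C\sqrt{m/\lambda}\,\log(1/(\lambda m))$. At the stopping time, with $\bar w_j=\operatorname{avg}_cw_{c,j}$:*

1. *$\mathrm{Test}\le\varepsilon$.*
2. *The features are aligned and have grown:*
$$\sum_j|(I-P)\bar w_j|^2\le\varepsilon\sum_j|\bar w_j|^2,\qquad C^{-1}\le\sqrt{\lambda m}\,\operatorname{avg}_j|\bar w_j|^2\le C.$$
3. *The first layers agree: $|w_{c,j}-\bar w_j|\le m^{-1/3}$ for all $c,j$.*

**Theorem 2.** *Fix $k,B,\varepsilon,n$ and suppose that Assumption 1 holds. Let $d\to\infty$ with $m/d\to\infty$, $N/d\to\infty$ and $\lambda m\to\infty$. With probability tending to one, every solution of (1) stops by time $O(1/\lambda)$, and $\mathrm{Test}\ge1-o(1)$ at the stopping time.*

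Theorem 1 is proved in Appendices B and C, and Theorem 2 in Appendix D.

**Discussion on the results.** The theorems place the transition at $\lambda=1/m$, up to a polynomial factor in $d$. The window (4) is nonempty once $m\ge d^{C^2\chi}$, which gives the following sufficient sizes.

| Ratios | Outputs | Sufficient $m$ and $N$ |
|---|---|---|
| $\lambda_1=\lambda$ | $q\ge d$ | $\mathrm{poly}(d,q)$ |
| $\lambda_1\le\lambda/d$ | any $q$ | $\mathrm{poly}(d,q)$ |
| $\lambda_1=\lambda$ | $q=1$ | $d^{O(\sqrt d)}$ |

By (2), the expected global update vanishes at initialization. Local updates first give each head a small correlation with its own labels. Only then do the first-layer updates have a common component, which the global update accumulates. The factor $\chi$ bounds the growth rate of a competing pair of variables, the shared head and the personal first layers.

## 5 COMPARISON WITH OTHER LEARNERS

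Let the task law be fixed on $\mathbb R^k$ and embedded in $\mathbb R^d$ by a uniformly random orthonormal frame, unknown to the learner. Let $\tau_\ell$ be the expected squared norm of $g$ in spherical harmonics of degree at least $\ell$. Let $H_\ell$ be the dimension of the harmonics of degree $\ell$. Thus $\tau_1=1$, $H_1=d$, and $H_\ell=\Theta(d^\ell)$ for fixed $\ell$.

**Proposition 1.** *Under Assumption 1, the following hold for every $N$.*

1. *If each $f_c$ is affine in the labels of all clients, with coefficients depending arbitrarily on all inputs, then $\mathbb E\,\mathrm{Test}\ge\tau_\ell-n/H_\ell$ for every $\ell\ge1$.*
2. *If each $f_c$ depends only on client $c$'s data and $n<d$, then $\mathbb E\,\mathrm{Test}\ge1-kn/d-k/\sqrt{d-n}$.*
3. *If all clients use the same predictor, then $\mathbb E\,\mathrm{Test}\ge1-1/N$.*

Part 1 covers square-loss update mixing with any fixed kernel and any label-independent ratios. It uses the standard dimension argument for kernels (Kamath et al., 2020). For a fixed task law whose targets are nonlinear with positive probability, each $\tau_\ell$ stays bounded away from zero as $d\to\infty$. The exponent of $d$ that such predictors require therefore diverges as $\varepsilon\to0$. In Theorem 1 that exponent is zero.

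## 6 CONCLUSION

In our model, update mixing learns a shared nonlinear representation from a bounded number of samples per client. It does so at ratios below the inverse width, outside the NTK regime.

The analysis uses continuous time, noiseless labels, bias-free networks, spherical inputs, rotation-invariant tasks and a zero-initialized head. We have not optimized the dependence on $k$ or $\varepsilon$, and we do not analyze adaptive ratios. Whether polynomial size suffices for one output and one ratio remains open.

## APPENDIX A NOTATION

From now on, $t$ is the rescaled time of (3).

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $(\cdot,\cdot)$ | root mean square over all free indices, and its inner product |
| $C$ | a large constant depending only on $k,B,\varepsilon,n$ |
| $c$ (Appendix B only) | a small positive constant with the same dependence |
| $Q$, $\Theta$ | factors of the form $\gamma^{-C}$ and $\gamma^{-C\chi}$ |

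These constants may change from line to line. The constant in Theorem 1 is chosen last. Condition (4) then makes $\gamma$ smaller than any required power of $1/d$. It also gives $m^{-2}\le\lambda\le m^{-1}$ and $d\le Q\le\Theta\le m^{1/100}$.

The chain rule and the identity $w_{c,j}\cdot G_{c,j}=h_{c,j}\cdot V_{c,j}$ give
$$\frac{d}{dt}\|e\|^2=-2\gamma\Big(\|\alpha'\|^2+\lambda_*\|b'\|^2+\frac{\|w'\|^2}{1-\lambda_1}+\frac{\|\delta'\|^2}{\lambda_1}\Big),\tag{5}$$
$$\frac{|w_j|^2-1}{1-\lambda_1}+\frac{\operatorname{avg}_c|\delta_{c,j}|^2}{\lambda_1}=\lambda_*|b_j|^2+\operatorname{avg}_c|\alpha_{c,j}|^2.\tag{6}$$
Terms for variables frozen by a ratio of $0$ or $1$ are omitted. The chain rule holds for any choice of $\xi$, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

The right side of (3) is upper semicontinuous with compact convex values, so solutions exist. By (5) they are global.

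## APPENDIX B THE LIMIT DYNAMICS

### B.1 Formulation

Let $D=(x_i,y_i)_{i\le n}$ be the data of a fresh client, so that $|y_i|\le B|Px_i|$. Write $\mathbb E$ for expectation over this client and $\mathbb E_0$ for expectation over a uniform unit vector $w_0$. The limit system has unknowns $w(t,w_0)$ and $\alpha(t,w_0,D)$, starting from $w_0$ and $0$:
$$\alpha'=V_t(w),\qquad w'=\mathbb E\langle(e_i\cdot\alpha)\sigma'(w\cdot x_i)x_i\rangle,\tag{7}$$
$$V_t(w)=\langle e_i\sigma(w\cdot x_i)\rangle,\qquad e_i=y_i-f(x_i),\qquad f(x)=\gamma\mathbb E_0[\alpha\,\sigma(w\cdot x)].$$
In this appendix $\|e\|^2=\mathbb E\langle|e_i|^2\rangle$.

**Lemma 1.** *Let $w\ne0$ and $z$ be vectors, let $E$ be a subspace of dimension at most $k+2$, and fix $p$. Then*
$$\mathbb E\Big[\Big(1+\sum_l|P_Ex_l|\Big)^p\,\mathbf 1\{|w\cdot x_i|\le|z\cdot x_i|\}\Big]\le C_p\,|z|/|w|.$$

*Proof.* Enlarge $E$ to contain a plane through $w$ and $z$. The direction of the projection of $x_i$ onto this plane is uniform on a circle and independent of all the $|P_Ex_l|$. The event confines it to arcs of length $O(|z|/|w|)$. The moments of $|P_Ex_l|$ are bounded uniformly in $d$. □

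By Lemma 1, (7) is locally Lipschitz in the supremum norm on $\{|w|>1/2\}$. Its unique solution satisfies
$$|w|^2=1+\mathbb E|\alpha|^2,\qquad\frac d{dt}\|e\|^2=-2\gamma\,\mathbb E_0\big(\mathbb E|\alpha'|^2+|w'|^2\big).\tag{8}$$
In particular $|w'|\le\sqrt d\,|w|$. Since the equation for $\alpha$ is linear given $w$, the solution is global.

The law of $D$ is invariant under $O(U)\times O(U^\perp)$ acting on the inputs. By uniqueness, $w(t,\cdot)$ is equivariant and $e(t,D)$ is invariant. Write $w_0=\cos\varphi_0\,u+\sin\varphi_0\,v$, with unit vectors $u\in U$, $v\perp U$ and $\varphi_0\in(0,\pi/2)$. The stabilizer of $w_0$ fixes only the span of $u$ and $v$, so
$$w=r\,w_\varphi,\qquad w_\varphi=\cos\varphi\,u+\sin\varphi\,v.$$
The functions $r(t)$ and $\varphi(t)$ depend on $w_0$ only through $\varphi_0$. The vectors $u,v$ are uniform, and $u,v,\varphi_0$ are independent.

Put $\Gamma_{t,s}(\varphi,\psi)=\mathbb E[V_t(w_\varphi)\cdot V_s(w_\psi)]$. Integrating the equation for $\alpha$ gives
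$$r'=\int_0^tr(s)\,\Gamma_{t,s}(\varphi(t),\varphi(s))\,ds,\qquad r\varphi'=\int_0^tr(s)\,\partial_1\Gamma_{t,s}(\varphi(t),\varphi(s))\,ds.\tag{9}$$
Finally, define
$$R=\int_0^tr,\qquad M=\gamma\mathbb E_0r^2,\qquad\mu(t)=\sup_{s\le t}\sqrt{M(s)}+\int_0^t\sqrt M,\qquad J=r|\varphi|+\int_0^tr|\varphi|.$$

### B.2 Useful Lemmas

The first estimate controls each client separately. Let $\Lambda^2=\langle(1+|Px_i|)^2\rangle$ and $A^2=\gamma\mathbb E_0|\alpha|^2$. The moments of $\Lambda$ are bounded independently of $n$ and $d$.

**Lemma 2.** *We have $A\le\sqrt2B\Lambda^2\mu$ and $|f(x)|\le2B\mu^2\Lambda^2(1+|Px|)$.*

*Proof.* For $d\ge2k$, averaging over $u$ and $v$ gives $\gamma\mathbb E_0(w\cdot x)^2\le2M(1+|Px|)^2$. Hence $|f(x)|\le A\sqrt{2M}(1+|Px|)$. Also
$$AA'=\langle e_i\cdot f(x_i)\rangle\le\langle y_i\cdot f(x_i)\rangle\le BA\sqrt{2M}\Lambda^2.$$
Integrating proves both claims. □

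The next lemma identifies the force that turns a neuron toward $U$. Write $\Gamma=\Gamma_{0,0}$.

**Lemma 3.** *Let $s\le t$. While $\mu(t)$ is bounded by a constant, $\Gamma_{t,s}$ and $\partial_1\Gamma_{t,s}$ are bounded and Lipschitz on $\mathbb R^2$ with constant $C$. Moreover,*
$$\partial_1\Gamma_{t,s}(0,0)=0,\qquad|\Gamma_{t,s}-\Gamma|\le C\mu(t)^2.$$
*There is a constant $\mu_0\in(0,1)$ such that, if $\mu(t)\le\mu_0$ and $\varphi,\psi\in[0,\pi/2]$, then*
$$\Gamma_{t,s}(\varphi,\psi)\ge c,\qquad\partial_1\Gamma_{t,s}(0,\psi)\ge c\psi,\qquad\partial_1\Gamma_{t,s}(\varphi,\psi)\le-c\sin2\varphi+C(\psi-\varphi)_+.\tag{10}$$

*Proof.* We have
$$\partial_1\Gamma_{t,s}=\frac1{n^2}\sum_{i,l}\mathbb E\big[(e_i(t)\cdot e_l(s))\,\sigma'(w_\varphi\cdot x_i)\,(w_{\varphi+\pi/2}\cdot x_i)\,\sigma(w_\psi\cdot x_l)\big].$$
Lemma 2 gives $|e_i(t)\cdot e_l(s)-y_i\cdot y_l|\le C\mu^2\Lambda^6$. Together with Lemma 1, this proves the boundedness and Lipschitz claims. It also shows that $\Gamma_{t,s}-\Gamma$ is bounded by $C\mu^2$ and that $\partial_1(\Gamma_{t,s}-\Gamma)$ is $C\mu^2$-Lipschitz.

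Reflecting $v$, or reflecting $u$, shows that $\Gamma_{t,s}$ is unchanged when $(\varphi,\psi)$ is replaced by $(-\varphi,-\psi)$ or by $(\pi-\varphi,\pi-\psi)$. Thus $\partial_1\Gamma_{t,s}$ vanishes at $(0,0)$ and $(\pi/2,\pi/2)$. On $[0,\pi/2]^2$ it follows that
$$|\partial_1(\Gamma_{t,s}-\Gamma)|\le C\mu^2(\sin2\varphi+|\varphi-\psi|).\tag{11}$$

We now compute $\Gamma$, separating pairs of distinct samples from repeated samples. By homogeneity, spherical expectations of degree two equal their Gaussian counterparts. Those of degree four equal $d/(d+2)$ times their Gaussian counterparts.

*Distinct samples.* The ReLU kernel (Cho & Saul, 2009) is
$$\kappa(\cos\Delta)=\frac{(\pi-\Delta)\cos\Delta+\sin\Delta}{2\pi}.$$
It has an expansion $\kappa(z)=\sum_p\kappa_pz^p$ with summable coefficients $\kappa_p\ge0$. Further,
$$\mathbb E_x[g(x)\sigma(w_\varphi\cdot x)]=\sum_lA_l\,\kappa(\cos\varphi\ \theta_l\cdot u).$$
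By invariance we may average over $u$. The distinct samples therefore contribute $1-1/n$ times
$$\sum_{p,p'}\kappa_p\kappa_{p'}\cos^p\!\varphi\,\cos^{p'}\!\psi\ \ \mathbb E\sum_{l,l'}A_l\cdot A_{l'}\int(\theta_l\cdot u)^p(u\cdot\theta_{l'})^{p'}du.$$
The integral operators with kernels $(\theta\cdot u)^p$ are positive semidefinite. They commute, being diagonal in spherical harmonics, so their products are positive semidefinite too. Every coefficient of this series is therefore nonnegative. The contribution is nonnegative and nonincreasing in $\varphi$ on $[0,\pi/2]^2$. It is even in $\varphi$, so its derivative vanishes at $\varphi=0$.

*Repeated samples.* By (2), these contribute $\frac{d}{(d+2)nk}\Psi$, where $\Psi$ is the Gaussian expectation of $|Px|^2\sigma(w_\varphi\cdot x)\sigma(w_\psi\cdot x)$. Put $\Delta=|\varphi-\psi|$ and $I=\pi-\Delta+\sin\Delta\cos\Delta\in[\pi/2,\pi]$. Polar coordinates in the plane of $u,v$ give
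$$2\pi\Psi=(k+1)\big[(\pi-\Delta)\cos\Delta+\sin\Delta\big]+I\cos(\varphi+\psi),$$
$$2\pi\,\partial_1\Psi=-\sin(\varphi-\psi)\big[(k+1)(\pi-\Delta)+2\cos(\varphi+\psi)\sin\Delta\big]-I\sin(\varphi+\psi).$$
The $k-1$ directions of $U$ orthogonal to $u$ give $\Psi\ge(k-1)\kappa(0)>0$. The last bracket lies in $[1,C]$, and $\sin(\varphi+\psi)\ge\frac12\sin2\varphi$ when $\psi\le\varphi$. Consequently
$$\partial_1\Gamma\le-c\sin2\varphi-c(\varphi-\psi)_++C(\psi-\varphi)_+.$$
At $\varphi=0$ the formula reads $2\pi\,\partial_1\Psi=\sin\psi\,[k(\pi-\psi)+\sin\psi\cos\psi]\ge c\psi$. For small $\mu_0$, these bounds absorb (11) and prove (10). □

### B.3 Alignment

Let $T_1$ be the first time that $\mu=\mu_0$. It is finite because $M\ge\gamma$. By Lemma 2, we may take $\mu_0$ small enough that $\|e(T_1)\|\ge1/2$.

**Proposition 2.** *We have $c\log(1/\gamma)\le T_1\le C\log(1/\gamma)$ and $1-\|e(T_1)\|^2\ge c$. On $[0,T_1]$,*
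$$R\le Cr,\qquad\gamma\mathbb E_0J^2\le d^C\gamma^c.$$

*Proof. The angle.* For a small constant $\eta>0$, define a barrier by $\tan\Phi(t)=2\tan\varphi_0\,e^{-\eta(t-1)_+}$. We claim that $0<\varphi<\Phi$ on $[0,T_1]$.

Up to a first violation, (9) and Lemma 3 give $cR\le r'\le CR$. Integrating against $R'=r$ yields $cR^2\le r^2\le1+CR^2$. Since $R\ge t$, we obtain
$$R\le Cr,\qquad r\le CR\ \text{ for }t\ge1,\qquad R(s)\le e^{-c(t-s)}R(t)\ \text{ for }s\le t.\tag{12}$$
Under the probability density $r(s)/R(t)$ on $[0,t]$, the age $t-s$ thus has an exponential tail. In particular, the mean of $e^{\eta(t-s)}-1$ is at most $C\eta$.

The angle cannot first reach $0$, since (10) would then give $\varphi'>0$. Suppose it first reaches $\Phi$ at time $t$. We have $|\Phi'|\le\frac\eta2\sin2\Phi$ and $|(\log\sin2\Phi)'|\le\eta$. Hence
$$\varphi(s)-\varphi(t)\le\Phi(s)-\Phi(t)\le\tfrac12(e^{\eta(t-s)}-1)\sin2\Phi(t).$$
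Equations (9) and (10) give $\varphi'\le-(R/r)(c-C\eta)\sin2\Phi$. For small $\eta$, (12) makes this strictly less than the left derivative of $\Phi$. This contradiction proves the claim.

With $p(t)=\min(1,\tan\varphi_0\,e^{-\eta t})$, the same tail bound yields
$$\varphi(t)+\frac1R\int_0^tr\varphi\le Cp(t),\qquad J\le Crp.\tag{13}$$

*The radius.* We must rule out that a few badly aligned neurons carry most of the mass. Since $r$ is increasing, (12) gives $r(s)\le Ce^{-c(t-s)}r(t)$. Hence $\mu(s)\le Ce^{-c(T_1-s)}\sqrt{M(T_1)}$. This implies $\int_0^{T_1}\mu^2\le C$ and $c\le M(T_1)\le1$.

Let $\omega^2=\Gamma(0,0)\in[c,C]$, and take $\eta\le\omega$. The function $\Gamma(\varphi,\varphi)$ is nonincreasing by (10). So (8) gives
$$r'=\mathbb E[\alpha\cdot V_t(w_\varphi)]\le(\omega+C\mu^2)r,\qquad r\le Ce^{\omega t}.$$

Conversely, (9) and (13) give $r'\ge(\omega^2-\nu)R$ with $\nu=C(\mu^2+p)$. Then $Z=r+\omega R$ satisfies $Z'\ge(\omega-\nu/\omega)Z$. Since $\int\nu\le C\log(2+\tan\varphi_0)$,
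$$r\ge c\,e^{\omega t}(2+\tan\varphi_0)^{-C}.$$
For $k\ge2$ we have $\mathbb E_0\tan\varphi_0\le C\sqrt d$. Combining the two bounds on $r$ with $c\le M(T_1)\le1$ gives $c\le\gamma e^{2\omega T_1}\le d^C$. This proves the bounds on $T_1$. By (13) and $p^2\le p$,
$$\gamma\mathbb E_0J^2\le C\sqrt d\,\gamma e^{(2\omega-\eta)t}\le d^Ce^{-\eta T_1}\le d^C\gamma^c.$$

Finally, (8) and (10) give $-\frac d{dt}\|e\|^2\ge cM$, and $M\ge c$ on $[T_1-1,T_1]$. □

### B.4 Fitting and Generalization

Set $\varepsilon_1^2=\varepsilon/40$.

**Proposition 3.** *For $n\ge n_0(k,B,\varepsilon)$ and $\gamma\le d^{-C}$, there is $T\le C\log(1/\gamma)$ with $\|e(T)\|=\varepsilon_1$. On $[0,T]$,*
$$\mu\le C,\qquad R\le Cr,\qquad r\le Q,\qquad\gamma\mathbb E_0J^2\le d^C\gamma^c,\qquad1-\|e\|^2\le CM,$$
$$\mathbb E\|f-g\|_{L^2}^2\le2\|e\|^2+8\varepsilon_1^2.\tag{14}$$

*Proof.* The constants $B_1,\dots,B_5$ below depend only on $k,B,\varepsilon$. **They do not depend on $n$.**

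*Alignment persists.* While $\mu$ is bounded by a constant, Lemma 3, (8) and (9) give
$$|r'|\le Cr,\qquad|r\varphi'|\le C\Big(R|\varphi|+\int_0^tr|\varphi|\Big).$$
For any constant $S$, Gronwall's inequality then gives $R\le Cr$ and $J(t)\le CJ(T_1)$ for $T_1\le t\le T_1+S$. We work on this interval until $\|e\|=\varepsilon_1$ or $\mu=B_5+1$, with $S$ and $B_5$ specified below.

The loss decrement $\ell=1-\|e\|^2$ is nondecreasing. By (8) and Cauchy–Schwarz,
$$\ell\le2\gamma\,\mathbb E_0\mathbb E\big[\alpha\cdot\langle y_i\sigma(w\cdot x_i)\rangle\big]\le B_1M.$$
Hence $M\ge c$ after $T_1$.

*A comparison head.* Spread each $\theta_l$ uniformly over a small spherical cap. This gives a function $a(u)$ with $|a|\le B_2$ and
$$\Big|g(x)-\int a(u)\sigma(u\cdot x)\,du\Big|\le\frac{\varepsilon_1}{4\sqrt k}|Px|.$$
Set $\alpha^*=r\,a(u)/M$ and $y_i^*=\gamma\mathbb E_0[\alpha^*\sigma(w\cdot x_i)]$. Since $r$ is independent of $u$,
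$$\|y-y^*\|\le\varepsilon_1/4+B_2\sqrt{\gamma\mathbb E_0J^2/M}\le\varepsilon_1/2$$
once $\gamma\le d^{-C}$.

*The norm stays bounded.* Let $\beta^2=\gamma\mathbb E_0\mathbb E|\alpha'|^2$. While $\|e\|\ge\varepsilon_1$,
$$\frac{\varepsilon_1^2}2\le(e,y^*-f)=\gamma\mathbb E_0\mathbb E[(\alpha^*-\alpha)\cdot\alpha']\le\beta\,\frac{B_2+M}{\sqrt M}.\tag{15}$$
By (8), $|M'|\le2\beta\sqrt M$ and $\ell'\ge2\beta^2$. Thus
$$\ell'\ge\frac{\varepsilon_1^2}{2}\,\frac{|M'|}{B_2+M}.$$
Since $\ell\le1$ and $M(T_1)\le1$, integration gives $M\le B_3$.

Now (15) yields $\ell'\ge M/B_4$. Using $M\ge\ell/B_1$, we obtain
$$(\sqrt\ell)'\ge\frac{\sqrt M}{2B_4\sqrt{B_1}},\qquad\ell'\ge\frac{\ell}{B_1B_4}.$$
The first inequality gives $\mu\le B_5:=\sqrt{B_3}+1+2B_4\sqrt{B_1}$. Because $\ell(T_1)\ge c$, the second can hold only for a bounded time. Choose $S$ larger than that time. Then $\|e\|$ reaches $\varepsilon_1$ first, which defines $T$.

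*Generalization.* Let $f^U(x)=\gamma\mathbb E_0[\alpha\,r\,\sigma(u\cdot x)]$. Then
$$|f-f^U|\le A\sqrt{d\,\gamma\mathbb E_0J^2}.$$
The function $f^U-g$ depends only on $Px$ and is positively homogeneous. By Lemma 2, its Lipschitz constant is at most $B+\sqrt2BB_5^2\Lambda^2$.

Let $Z_n$ be the supremum of $\big|\langle|F(Px_i)|^2\rangle-\mathbb E_x|F(Px)|^2\big|$ over positively homogeneous $1$-Lipschitz maps $F:U\to\mathbb R^q$. On the unit sphere of $U$, the functions $|F|^2$ are bounded by one and $2$-Lipschitz. They have finite uniform nets whose sizes depend only on $k$ and the accuracy. A variance bound on such a net shows that $\mathbb EZ_n^2\to0$ as $n\to\infty$, uniformly in $d$ and $q$.

The expected gap between the test and training errors of $f^U$ is at most $\mathbb E[(B+\sqrt2BB_5^2\Lambda^2)^2Z_n]$. As $B_5$ does not depend on $n$, this is at most $\varepsilon_1^2$ for $n\ge n_0(k,B,\varepsilon)$. Taking $\gamma\le d^{-C}$ gives $(\mathbb E\|f-g\|_{L^2}^2)^{1/2}\le\|e\|+2\varepsilon_1$, which implies (14). □

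## APPENDIX C FINITE WIDTH AND FINITELY MANY CLIENTS

Mark the solution of (7) by a superscript $\circ$, and let $w_j^\circ,\alpha_j^\circ$ correspond to the initial direction $w_j(0)$. Unmarked variables solve (3). All estimates are on $[0,T]$.

The equation for $b$ has a coefficient of order $1/\lambda$, which is too large for a direct Gronwall argument. We first compare the heads with auxiliary heads trained along the actual path $w$. We then compare $w$ with $w^\circ$.

### C.1 Auxiliary Heads

By (5), the actual path $w$ belongs to the class $\mathcal W$ of paths with the given initial value and $\int_0^T\|w'\|^2\le B^2d/\gamma$. For any $w\in\mathcal W$ and any dataset $D$, define
$$\tilde\alpha_j'=\langle\tilde e_i\sigma(w_j\cdot x_i)\rangle,\quad\tilde\alpha_j(0)=0,\qquad\tilde e_i=y_i-\tilde f(x_i),\qquad\tilde f(x)=\gamma\operatorname{avg}_j\tilde\alpha_j\sigma(w_j\cdot x).$$
We have $\|w\|\le Q$ and $\frac d{dt}\|\tilde\alpha\|^2\le\langle|y_i|^2\rangle/(2\gamma)$. For every $D$, therefore,
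$$\|\tilde\alpha\|\le Q,\qquad|\tilde e_i|\le Q,\qquad|\tilde\alpha_j|\le Q\int_0^T|w_j|.\tag{16}$$
The equation is linear with a negative semidefinite coefficient matrix. Its solution is thus $Q$-Lipschitz in the path, for the norm $\sup_t\|\cdot\|$.

For a fixed path, $\tilde e$ is obtained from $y$ by an $n\times n$ matrix depending only on the inputs. By (2) and Assumption 1,
$$\mathbb E[\tilde e_i\mid x_1,\dots,x_n]=0,\qquad\mathbb E\langle\tilde e_i\tilde e_i^\top\rangle=q^{-1}\mathbb E\langle|\tilde e_i|^2\rangle I_q.\tag{17}$$

Let $\rho=m^{-1/4}$. Let $\varsigma$ equal $\sigma'$ outside $[-\rho,\rho]$ and interpolate linearly inside.

**Lemma 4.** *If $N\ge m^C$, the following holds with probability at least $1-1/m$, simultaneously for $w\in\mathcal W$, $t\le T$ and $j,j'\le m$. The client average of each of*
$$\langle\tilde e_i\sigma(w_j\cdot x_i)\rangle,\quad\langle\varsigma(w_j\cdot x_i)\tilde e_ix_i^\top\rangle,\quad\langle(\tilde e_i\cdot\tilde\alpha_j)\varsigma(w_j\cdot x_i)x_i\rangle,\quad\langle\tilde e_i\tilde e_i^\top\rangle,\quad\langle|\tilde e_i|^2\rangle,$$
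$$\langle\sigma(w_j\cdot x_i)\sigma(w_{j'}\cdot x_i)\rangle,\quad\langle(2-|w_j\cdot x_i|/\rho)_+\rangle,\quad\|\tilde f-g\|_{L^2}^2$$
*is within $m^{-2}$ of its expectation in Euclidean norm.*

*Proof.* There are polynomially many coordinates, since $d,q\le m$. Each is bounded, Lipschitz in the path and $\frac12$-Hölder in time, with constants polynomial in $m$. The paths in $\mathcal W$ are $\frac12$-Hölder with constant $Q$. Discretizing time and values gives, at any fixed inverse-polynomial accuracy, a net whose logarithmic size is polynomial in $m$. This net does not depend on the data. Hoeffding's inequality and a union bound finish the proof. □

We work on this event. Lemma 4 at $t=0$ and (5) give $\|e\|^2\le2$.

### C.2 The Shared Head and the Personal First Layers

**Proposition 4.** *Let $\mathcal E=\lambda_*\|b\|^2+\|\alpha-\tilde\alpha\|^2+\lambda_1^{-1}\|\delta\|^2$, with averages over the actual clients. Then*
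$$\mathcal E(t)+\int_0^t\|e-\tilde e\|^2\le\lambda\Theta.$$
*For every client, $\|h_c\|\le\Theta$, $|e_{ci}|\le\Theta$ and $\|\delta_c\|\le\lambda\Theta$.*

*Proof.* Work as long as $\mathcal E\le1/d$ and $\max_c\|\delta_c\|\le d^{-1/2}$. Suppressing indices, put
$$\hat e=e-\tilde e,\qquad\hat h=b+\alpha-\tilde\alpha,\qquad Y=\sigma(w_c\cdot x)-\sigma(w\cdot x),\qquad Y'=\xi\,\delta\cdot x.$$
Both $|Y|$ and $|Y'|$ are at most $\sqrt d\,|\delta|$. Define arrays over clients and samples by
$$u_1=\operatorname{avg}_j\hat hY,\quad u_2=\operatorname{avg}_j\tilde\alpha Y,\quad u_3=\operatorname{avg}_j\hat hY',\quad u_4=\operatorname{avg}_j\tilde\alpha Y'.$$
Then $-\hat e/\gamma=\operatorname{avg}_j\hat h\,\sigma(w\cdot x)+u_1+u_2$. Differentiating $\mathcal E$ and substituting this identity gives
$$\tfrac12\mathcal E'=-\frac{\|\hat e\|^2}\gamma+(\hat e,\,u_3+u_4-u_2)+(\tilde e,\,u_1+u_3+u_4)+\big(\tilde e,\operatorname{avg}_jb\,\sigma(w\cdot x)\big).\tag{18}$$

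By (16), $\|u_2\|+\|u_4\|\le Q\sqrt{\lambda\mathcal E}$. Also
$$\|u_3\|\le\sqrt d\,\|b\|\|\delta\|+\sqrt d\max_c\|\delta_c\|\,\|\alpha-\tilde\alpha\|\le2\sqrt{\mathcal E}.$$
So the second term of (18) is at most $C\|\hat e\|\sqrt{\mathcal E}$.

By (17) and Lemma 4, the last term is at most $m^{-2}\|b\|\le\sqrt{\lambda\mathcal E}$.

In the third term, $u_4$ contributes at most $Q\sqrt{\lambda\mathcal E}$. The part of $u_1+u_3$ containing $\alpha-\tilde\alpha$ contributes at most $Q\sqrt\lambda\,\mathcal E\le\mathcal E$. For the part containing $b$, let $\Sigma=\operatorname{avg}_c\langle\tilde e_i\tilde e_i^\top\rangle$. Lemma 4 and (17) give $\|\Sigma\|_{\rm op}\le\|\tilde e\|^2/q+2m^{-2}$. That part therefore contributes at most
$$2\sqrt{d\|\Sigma\|_{\rm op}}\,\|b\|\|\delta\|\le(\chi\|\tilde e\|+1)\mathcal E\le C\chi\mathcal E+2\|\hat e\|\sqrt{\mathcal E}.$$

Since $\gamma\le1$, Young's inequality yields $\mathcal E'+\|\hat e\|^2\le C\chi\mathcal E+Q\lambda$. Gronwall's inequality and $T\le C\log(1/\gamma)$ prove the first claim. In particular, $\|b\|\le\Theta$.

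For one client, put $y_i'=y_i-\gamma\operatorname{avg}_jb_j\sigma(w_{c,j}\cdot x_i)$, so that $|y_i'|\le\Theta$. As in (16),
$$\frac d{dt}\|\alpha_c\|^2\le\frac{\langle|y_i'|^2\rangle}{2\gamma}.$$
Thus $\|h_c\|$ and $|e_{ci}|$ are at most $\Theta$, and (3) gives $\|\delta_c\|\le\lambda\Theta$. These bounds strictly improve the two provisional ones, so they hold on all of $[0,T]$. □

### C.3 The Shared First Layer

Let $\zeta(x)=\gamma\operatorname{avg}_j\alpha_j^\circ\sigma(w_j^\circ\cdot x)-f^\circ(x)$. Measure it in $L^2$ over a fresh client and either a training point or a test point. It is an average of $m$ independent centered terms. These terms and their time derivatives are bounded by $Q$, so $\mathbb E\sup_t\|\zeta\|\le Q/\sqrt m$.

The same argument applies to the deviations of $\gamma\|w^\circ\|^2$ and $\gamma\|(I-P)w^\circ\|^2$ from their means. With probability at least $1-Qm^{-1/4}$, all these errors are at most $m^{-1/4}$ on $[0,T]$. We work on this event too.

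Put $z_j=w_j-w_j^\circ$. For a fresh client, with the path $w$ held fixed, put $\check\alpha=\tilde\alpha-\alpha^\circ$ and $\check e=\tilde e-e^\circ$. Norms of these arrays include the expectation over that client.

**Proposition 5.** *We have $\mathcal F:=\|z\|^2+\|\check\alpha\|^2\le\Theta m^{-1/4}$.*

*Proof.* We first show that
$$(z,w')=\operatorname{avg}_j\mathbb E\langle(\tilde e_i\cdot\tilde\alpha_j)\varsigma(w_j\cdot x_i)\,z_j\cdot x_i\rangle+O\big(\Theta(\rho+\|\hat e\|)\big).\tag{19}$$
Start from (3), noting that $\|z\|\le Q$. Drop the factor $1-\lambda_1$, replace $e$ by $\tilde e$, and replace $\alpha$ by $\tilde\alpha$. By Proposition 4, this costs at most $\Theta(\sqrt\lambda+\|\hat e\|)$.

Next replace $\xi$ by $\varsigma(w_j\cdot x)$. Since $\sqrt d\,|\delta_{c,j}|\le\sqrt m\,\lambda\Theta\le\rho$, they differ only when $|w_j\cdot x|\le\rho$. There are two cases.

- If $|w_j|\ge1/2$, Lemma 4 bounds the fraction of such samples by $C\rho$. By (16), these neurons cost at most $\Theta\rho$.
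- By (6), the fraction of neurons with $|w_j|<1/2$ is at most $2\mathcal E$. They satisfy $|z_j|\le Q$. By Cauchy–Schwarz they cost at most $\Theta\sqrt\lambda$.

Finally, Lemma 4 replaces client averages by expectations, and (17) removes the term containing $b$. This proves (19).

Put $Y^\circ=\sigma(w\cdot x)-\sigma(w^\circ\cdot x)$, so that $|Y^\circ|\le|z\cdot x|$. We have
$$-\check e=\gamma\operatorname{avg}_j[\check\alpha\,\sigma(w\cdot x)+\alpha^\circ Y^\circ]+\zeta.$$
Write $\varsigma=\varsigma(w\cdot x)$. Up to the error in (19),
$$\begin{aligned}\tfrac12\mathcal F'={}&-\frac{\|\check e\|^2}\gamma+\Big(\check e,\ \operatorname{avg}_j[\tilde\alpha\,\varsigma\,z\cdot x-\alpha^\circ Y^\circ]-\frac\zeta\gamma\Big)\\&+\big(e^\circ,\operatorname{avg}_j\check\alpha\,(Y^\circ+\varsigma\,z\cdot x)\big)+\big(e^\circ,\operatorname{avg}_j\alpha^\circ(\varsigma-\sigma'(w^\circ\cdot x))\,z\cdot x\big).\end{aligned}$$

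By Lemma 2 and $R\le Cr$, both $|e_i^\circ|$ and $|\alpha_j^\circ|/|w_j^\circ|$ are bounded by $C(1+\sum_l|P_Ex_l|)^4$, where $E=U+\operatorname{span}(w_j(0))$. Hence the array paired with $\check e$ has norm at most
$$C\|w^\circ\|\|z\|+\sqrt d\,\mathcal F+\|\zeta\|/\gamma.$$
Use Young's inequality, $\gamma\|w^\circ\|^2\le C$ and $\gamma d\le1$. While $\mathcal F\le1$, the first line is at most $C\mathcal F+Qm^{-1/2}$.

The first term on the second line is at most $C\mathcal F$ by Cauchy–Schwarz. In the last term, the two gates differ only if $|w^\circ\cdot x|\le2|z\cdot x|$ or $|w^\circ\cdot x|\le2\rho$. Lemma 1, with $z_j$ added to $E$, bounds the contribution of the first event by $C\|z\|^2$. The second event contributes at most $Q\rho$.

Altogether, $\mathcal F'\le C\mathcal F+\Theta(\rho+\|\hat e\|)$. Gronwall's inequality and Proposition 4 prove the claim and keep $\mathcal F<1$. □

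### C.4 Proof of Theorem 1

Let $F(x)=\gamma\operatorname{avg}_jb_j\sigma(w_j\cdot x)$. Here $o(1)$ denotes an error of size at most $\Theta m^{-1/8}$, uniformly on $[0,T]$.

By Proposition 4, $\sup_x|f_c-\tilde f_c-F|$ has root mean square at most $\sqrt\lambda\,\Theta$ over the clients. By Lemma 4 and (17), the empirical inner product of $\tilde e$ and $F$ is $o(1)$. Lemma 4 also shows that the empirical squared norm of $F$ is $\|F\|_{L^2}^2+o(1)$. Using Lemma 4 and Proposition 5 to pass from $\tilde f_c$ to $f^\circ$, we get
$$\mathrm{Train}=\|e^\circ\|^2+\|F\|_{L^2}^2+o(1),\qquad\mathrm{Test}\le2\,\mathbb E\|f^\circ-g\|_{L^2}^2+2\|F\|_{L^2}^2+o(1).$$
With (14), this gives
$$\mathrm{Test}\le4\,\mathrm{Train}+17\varepsilon/40\qquad\text{on }[0,T].\tag{20}$$

We have $\|e^\circ(T)\|^2=\varepsilon/40$, and $\|e^\circ\|^2$ is $Q$-Lipschitz in time. It is therefore at most $\varepsilon/20$ on an interval of length $1/Q$ ending at $T$. By Proposition 4, $\|e-\tilde e\|=o(1)$ somewhere in that interval, and there $\mathrm{Train}\le\varepsilon/8$. So training stops by rescaled time $T$, and (20) proves claim 1.

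At the stopping time $\|e^\circ\|^2\le1/2$, so Proposition 3 gives $1/C\le M\le C$. It also gives $\gamma\mathbb E_0|(I-P)w^\circ|^2\le d^C\gamma^{1/C}$. The concentration bounds of C.3 and Proposition 5 transfer these estimates to $w$. Since $|\delta_{c,j}|\le\Theta m^{-1/2}$ for all $c,j$, claims 2 and 3 follow.

The total failure probability is at most $1/m+Qm^{-1/4}\le\varepsilon$. □

## APPENDIX D LOWER BOUNDS

### D.1 Proof of Theorem 2

With probability tending to one, $\|y\|^2\le2$, the empirical fourth moment of the labels is bounded, and the pooled input covariance has operator norm at most $2$. Let $T=S/\gamma$ for a constant $S$. By (5) and Cauchy–Schwarz, on $[0,T]$,
$$\|\alpha\|^2+\lambda_*\|b\|^2+\|w-w(0)\|^2+\|\delta\|^2/\lambda_1\le S/\gamma^2.\tag{21}$$

*Training stops.* Let $\Phi_c$ be the $n\times m$ matrix with entries $\sigma(w_{c,j}\cdot x_{ci})/\sqrt m$. Initially $\Phi_c\Phi_c^\top$ converges in probability to the matrix with diagonal entries $1/2$ and off-diagonal entries $1/(2\pi)$. By (21),
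$$\operatorname{avg}_c\|\Phi_c(t)-\Phi_c(0)\|_F^2\le CS(\gamma^{-2}+d/m)=o(1).$$
At each time, all but an $o(1)$ fraction of clients therefore have least singular value at least $1/4$. For those clients, $\langle|e_{ci}|^2\rangle^{1/2}\le4\sqrt n\,\|\alpha_c'\|$. The remaining clients contribute $o(1)$ to $(e,y)$, by the fourth-moment bound.

Moreover, $(e,f)=\frac\gamma2(\lambda_*\|b\|^2+\|\alpha\|^2)'$ has a nonnegative time integral. Since $\|e\|^2=(e,y)-(e,f)$, (5) gives
$$\frac1T\int_0^T\|e\|^2\le o(1)+4\sqrt{2n/S}.$$
For large $S$, training stops by $T$. This is time $S/\lambda$ in (1).

*The test error remains large.* Let $g_c'=g_c-\operatorname{avg}_{c'}g_{c'}$ and $p_c=f_c-F$, with $F$ as in C.4. Subtracting client means gives
$$\mathrm{Test}\ge\operatorname{avg}_c\|g_c'\|_{L^2}^2-2\operatorname{avg}_c(p_c,g_c')_{L^2}.$$
The first term tends to one.

By homogeneity, the inner products may be computed with Gaussian inputs. For any $v$, the variable $\sigma((I-P)v\cdot x)$ is then independent of the centered variable $g_c'(x)$. Hence $|\mathbb E_x[g_c'(x)\sigma(v\cdot x)]|\le2B|Pv|$. By (21),
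$$|\operatorname{avg}_c(p_c,g_c')_{L^2}|\le2B\gamma\big(\|b\|\|\delta\|+\|\alpha\|\,\|P(w+\delta)\|\big)\le C\big(\gamma^{-1}+\|Pw(0)\|\big).$$
This tends to zero in probability, because $\mathbb E\|Pw(0)\|^2=k/d$. □

### D.2 Proof of Proposition 1

*Part 1.* Condition on the inputs and the frame. The targets are independent and have mean zero, so the affine offset and the other clients' labels can only add expected error. The rest of $f_c$ lies in a space of dimension at most $nq$ that is determined by the inputs.

After averaging over the frame, the covariance operator of $g_c$ has trace one, commutes with rotations, and is scalar on outputs. On harmonics of degree at least $\ell$, its norm is thus at most $1/(qH_\ell)$. A space of dimension $nq$ captures at most $n/H_\ell$ of the energy $\tau_\ell$.

For the remark after the proposition, note that the projection of $g$ onto degrees below $\ell$ is a polynomial in $Px$, by $O(U^\perp)$ invariance. The density of $Px$ on the unit ball is bounded below uniformly for large $d$. A nonlinear, positively homogeneous function has positive $L^2$ distance on that ball from polynomials of any fixed degree. Hence $\liminf_d\tau_\ell>0$.

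*Part 2.* Let $O\in\mathbb R^{d\times k}$ be the frame. Reveal to the learner the target on $\mathbb R^k$ and all the vectors $O^\top x_i$. The posterior mean is invariant under the orthogonal maps that fix every $x_i$. Let $S$ be uniform among these maps. The projection of $g$ onto the invariant functions has squared norm $\mathbb E_S(g,g\circ S)_{L^2}$.

Again use Gaussian inputs. By the Hermite expansion, centered functions of two jointly Gaussian standard vectors have correlation at most the operator norm of their cross-covariance. The expected squared norm of the projection is therefore at most
$$\mathbb E\|O^\top SO\|_{\rm op}\le kn/d+k/\sqrt{d-n}.$$
The two terms come from the span of the inputs and its orthogonal complement.

*Part 3.* The best common predictor is $\operatorname{avg}_cg_c$, whose expected error is $1-1/N$. □
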